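# Minimal fluctuations of entropy production in generative diffusion models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward and reverse processes of a diffusion model have the same mean entropy production Σ. The forward entropy production can be deterministic, and we ask how small the variance of the reverse one can be. We treat Ornstein–Uhlenbeck noise with the exact score over the full time range, and data in $\mathbb R^d$ with finite fourth moment and finite Σ. Once Σ exceeds a constant times $d^{7/2}$, the least variance among data with mean at least Σ is $(\Sigma/d^2)^{2/3}$ up to absolute constants. If the fourth moment is kept bounded as $\Sigma\to\infty$, a linear law holds instead. Its optimal variance-to-mean ratio equals the steady-state value 2 in one dimension, is smaller in every higher dimension, and has order $d^{-2}$. When the dimension is unrestricted, arbitrarily large means are compatible with bounded variance. The examples are smooth multiscale densities.

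## I. Introduction

Generative diffusion models turn data into noise by a Langevin equation, and produce new samples by running its time reversal [1–3]. Yu and Huang [4] applied stochastic thermodynamics [5] to both directions. They assigned a total entropy production $S^*$ to each generative trajectory, derived the fluctuation theorem $\langle e^{-S^*}\rangle=1$, and showed that the two directions have equal mean entropy production rates. They examined the distribution of $S^*$ by simulating a one-dimensional Gaussian mixture. Here we ask how far these constraints can be strengthened. Given the mean of $S^*$, how narrow can its distribution be?

For overdamped steady states, the variance of the entropy production is at least twice its mean, which is a case of the thermodynamic uncertainty relation [6,7]. Away from steady states, Pigolotti *et al.* [7] found an exact variance formula with a correction of either sign, and a quench that violates the bound. The uncertainty relations for driven and transient dynamics [8,9] contain response terms that can cancel the mean. Variance bounds based on a fluctuation theorem alone are informative only for small means [10]. For diffusion models, later work has related mean dissipation to accuracy [11], developed the trajectory energetics [12], and studied the variance of a different entropy production, which vanishes for an exact score [13]. To our knowledge, no lower bound on $\operatorname{Var}S^*$ that grows with the mean was known for general data.

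Our setting is the Ornstein–Uhlenbeck (OU) model of Ref. [4], with the exact score and the full time range. A *data distribution* is any density $p_0$ on $\mathbb R^d$ with finite fourth moment and finite relative entropy $\Sigma=\mathrm{KL}(p_0\|\gamma)$, where $\gamma$ is the standard Gaussian. Then $\langle S^*\rangle=\Sigma$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between lines. We obtain three results.

First, we find the order of the least variance,
$$V_d(\Sigma)=\inf\{\operatorname{Var}S^*:\ \text{data on }\mathbb R^d\text{ with }\langle S^*\rangle\ge\Sigma\}.$$
There is an absolute constant $C_1$ such that
$$V_d(\Sigma)\ge c\,(\Sigma/d^2)^{2/3}\qquad\text{for }\Sigma\ge C_1d^{7/2},\tag{1}$$
$$V_d(\Sigma)\le C\big[1+(\Sigma/d^2)^{2/3}\big]\qquad\text{for all }d\ge1,\ \Sigma>0.\tag{2}$$
The exponents of Σ and $d$ in Eq. (1) are therefore optimal. The forward process obeys no bound of this kind.

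Second, a linear law holds when the size of the data is controlled. Let $\kappa_1=1$ and $\kappa_d=4/(d+4)$ for $d\ge2$, and put $B=\langle|X_0|^4\rangle^{1/4}+\sqrt{d+2}$, where $X_0\sim p_0$. Every data distribution satisfies
$$\operatorname{Var}S^*\ge2\kappa_d^2\Big[\Sigma-\tfrac12\langle|X_0|^2\rangle-d\ln B\Big]-C.\tag{3}$$
Define the optimal asymptotic Fano factor by
$$F_d=\lim_{\Sigma\to\infty}\inf\Big\{\frac{\operatorname{Var}S^*}{\langle S^*\rangle}:\ \langle S^*\rangle\ge\Sigma,\ \langle|X_0|^4\rangle\le4d^2\Big\}.$$
We prove that
$$F_1=2,\qquad F_d<2\ \text{ for }d\ge2,\qquad\frac{32}{(d+4)^2}\le F_d\le\frac C{d^2}.\tag{4}$$

Third, no lower bound that depends only on Σ can diverge with Σ. By Eq. (2), a bounded variance is attainable as soon as $d\ge\sqrt\Sigma$. The examples carry fine spatial structure, placed so that all data points have nearly the same expected entropy production.

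Section II collects what we need about the forward process. Section III proves the lower bounds for the reverse dynamics and then builds the examples. Section IV concludes. Three calculations used in the construction are given in the appendices.

## II. Entropy production of the forward process

### A. Forward dynamics

The OU process and its solution are
$$\mathrm dX_t=-X_t\,\mathrm dt+\sqrt2\,\mathrm dW_t,\qquad X_t=e^{-t}X_0+\sigma_tZ_t,\qquad\sigma_t^2=1-e^{-2t},$$
where $Z_t$ is standard Gaussian and independent of $X_0$. We write $\mathcal L=\Delta-x\cdot\nabla$ for the generator and $P_t$ for the semigroup, so that $\nabla P_t=e^{-t}P_t\nabla$. The density of $X_t$ is $p_t=e^{\ell_t}=h_t\gamma$, with $h_t=P_th_0$. Inside an average $\langle\cdot\rangle$ or an $L^q$ norm $\|\cdot\|_q$, a function at time $t$ is evaluated at $X_t$.

Differentiating the Gaussian kernel gives
$$\nabla\ell_t=-\frac{\langle Z_t\mid X_t\rangle}{\sigma_t},\qquad y_t:=\frac{\Delta p_t}{p_t}=\frac{\langle|Z_t|^2-d\mid X_t\rangle}{\sigma_t^2},$$
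and hence
$$\|\nabla\ell_t\|_2\le\frac{\sqrt d}{\sigma_t},\qquad\|\nabla\ell_t\|_4\le\frac{\sqrt{d+2}}{\sigma_t},\qquad\|y_t\|_2\le\frac{\sqrt{2d}}{\sigma_t^2}.\tag{5}$$
More generally, every spatial derivative of $p_t$, divided by $p_t$, is a conditional average of a polynomial in $Z_t$. These ratios have all moments, locally uniformly in $t>0$. Together with the fourth moment of $X_0$, this justifies the differentiations and integrations by parts below.

### B. Ensemble and trajectory entropy production

The local velocity (the probability current divided by the density) and the time derivative of the log-density are
$$v_t=-x-\nabla\ell_t=-\nabla\ln h_t,\qquad\eta_t=\partial_t\ell_t=-\nabla\!\cdot v_t-v_t\!\cdot\!\nabla\ell_t=y_t+d+x\!\cdot\!\nabla\ell_t.\tag{6}$$
The entropy production rate is $\pi(t)=\langle|v_t|^2\rangle$. The de Bruijn identity and the Gaussian logarithmic Sobolev inequality [14] give
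$$\int_t^\infty\pi(s)\,\mathrm ds=\mathrm{KL}(p_t\|\gamma)\le e^{-2t}\Sigma,\qquad t\ge0.\tag{7}$$
We also use the Fisher information about time, $I(t)=\langle\eta_t^2\rangle$. Since $\partial_tv=-\nabla\eta$ and $\langle v\cdot\nabla\eta\rangle=I$, we have
$$\dot\pi=\langle\eta\,|v|^2\rangle-2I.\tag{8}$$

The total entropy production of a forward trajectory on $[0,T]$ is $\ln h_0(X_0)-\ln h_T(X_T)$ [4]. It tends in probability to $\ln h_0(X_0)$ as $T\to\infty$. If $p_0$ is $\gamma$ conditioned on a set of measure $e^{-\Sigma}$, this limit equals Σ almost surely. The least forward variance is thus zero for every $d$ and Σ.

### C. A dimensional inequality

The factor $d^{-2}$ comes from the following calculation, which uses integration by parts in the manner of Ref. [15]. At a fixed $t>0$, set
$$A_0=\langle y^2\rangle,\qquad A_1=\langle|\nabla^2\ell|^2\rangle,\qquad A_2=\langle\nabla\ell\cdot\nabla^2\ell\,\nabla\ell\rangle,$$
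with the Hilbert–Schmidt norm. Since $y=\Delta\ell+|\nabla\ell|^2$, integration by parts gives
$$\langle y|\nabla\ell|^2\rangle=-2A_2,\qquad A_0=-\langle\nabla\ell\cdot\nabla\Delta\ell\rangle-2A_2,\qquad A_1=-\langle\nabla\ell\cdot\nabla\Delta\ell\rangle-A_2.$$
Thus $A_0=A_1-A_2$ and $\langle y\,\Delta\ell\rangle=A_0+2A_2=2A_1-A_0$. The Cauchy–Schwarz inequality and $(\Delta\ell)^2\le d\,|\nabla^2\ell|^2$ yield
$$(2A_1-A_0)^2\le d\,A_0A_1,$$
so $4A_1\le(d+4)A_0$. In one dimension we have in addition $A_2=-\langle(\ell')^4\rangle/3\le0$, so $A_1\le A_0$. In all dimensions, therefore,
$$A_0\ge\kappa_dA_1.\tag{9}$$

## III. Entropy production of the reverse generative dynamics

### A. Trajectory entropy production

The generative process starts from $p_T$ and follows the force $x+2\nabla\ell_t$ as $t$ decreases. Its paths are distributed as the forward paths read backwards [3], so we can express its entropy production through $X_t$. Following Ref. [4], the system and environment contributions between times $T$ and $\delta>0$ add up to
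$$\ell_T(X_T)-\ell_\delta(X_\delta)-\int_\delta^T(X_t+2\nabla\ell_t)\circ\mathrm dX_t=\int_\delta^T\big(\eta_t\,\mathrm dt+v_t\circ\mathrm dX_t\big),$$
where $\circ$ denotes the Stratonovich product. By Eq. (6),
$$v\circ\mathrm dX=(|v|^2-\eta)\,\mathrm dt+\sqrt2\,v\cdot\mathrm dW.$$
Equation (7) allows us to send $\delta\to0$ and $T\to\infty$ in $L^1$. The limit is the quantity studied in this paper:
$$S^*=Q+M,\qquad Q=\int_0^\infty|v_t(X_t)|^2\,\mathrm dt,\qquad M=\sqrt2\int_0^\infty v_t(X_t)\cdot\mathrm dW_t.\tag{10}$$
Here $\langle Q\rangle=\Sigma$, $\langle M\rangle=0$ and $\langle M^2\rangle=2\Sigma$. The variable $Q$ is the entropic time of Ref. [7]. For the lower bounds we may assume $\operatorname{Var}S^*<\infty$, so that $Q\in L^2$.

### B. Covariance with the noise

We correlate $S^*$ with part of its martingale term. This is the method of Dieball and Godec [9], applied to a time window; a related calculation appears in Ref. [7]. For $0<a<b<\infty$, let $M_{ab}=\sqrt2\int_a^bv_t\cdot\mathrm dW_t$, and let $\theta(t)$ be the length of $[a,b]\cap[0,t]$.

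For a smooth compactly supported $\Psi$, Itô's formula gives
$$\Psi(X_t)=P_t\Psi(X_0)+\sqrt2\int_0^t\nabla P_{t-s}\Psi(X_s)\cdot\mathrm dW_s.\tag{11}$$
Moreover, $\langle v_s\cdot\nabla P_{t-s}\Psi\rangle=\int h_s\,\mathcal LP_{t-s}\Psi\,\mathrm d\gamma=\langle\eta_t\Psi(X_t)\rangle$ does not depend on $s$. By the Itô isometry,
$$\langle M_{ab}\Psi(X_t)\rangle=2\theta(t)\,\langle\eta_t\Psi(X_t)\rangle.\tag{12}$$
This extends by density to $\Psi\in L^2(p_t)$, and in particular to $\Psi=|v_t|^2$. Using Eq. (8) and integrating by parts in time, we find for $T>b$
$$\Big\langle M_{ab}\int_0^T|v_t|^2\,\mathrm dt\Big\rangle=2\theta(T)\pi(T)-2\int_a^b\pi\,\mathrm dt+4\int_0^T\theta I\,\mathrm dt.$$
Adding $\langle M_{ab}M\rangle=2\int_a^b\pi\,\mathrm dt$ cancels the negative term. Letting $T\to\infty$, we obtain
$$\operatorname{Cov}(S^*,M_{ab})\ge4\int_a^b(t-a)I(t)\,\mathrm dt,\qquad\operatorname{Var}M_{ab}=2\int_a^b\pi(t)\,\mathrm dt.\tag{13}$$

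### C. The linear bound

We first apply Eq. (13) at short times. Put $t_0=B^{-2}\le1/3$ and $K=\int_0^{t_0}\pi\,\mathrm dt$. For $t\le t_0$ we have $\sigma_t^2\ge t$ and $\|X_t\|_4\le B$. Since $\langle x\cdot\nabla\ell\rangle=-d$, Eq. (5) gives
$$\|d+x\cdot\nabla\ell\|_2\le\|x\cdot\nabla\ell\|_2\le B\sqrt{(d+2)/t}.$$
Equations (5), (6) and (9) then imply
$$I\ge\kappa_dA_1-C\,d\,B\,t^{-3/2}.$$

The spatial Fisher information $J=\langle|\nabla\ell|^2\rangle$ satisfies the standard identity $\dot J=2J-2A_1$ along the OU flow, so $A_1\ge-\dot J/2$. Also $t_0J(t_0)\le d$, and $\pi=J+\langle|X_t|^2\rangle-2d\le J+B^2$. With $K_a=\int_a^{t_0}\pi\,\mathrm dt$, it follows that
$$\operatorname{Cov}(S^*,M_{at_0})\ge2\kappa_d\Big[\int_a^{t_0}J\,\mathrm dt-d\Big]-C\,d\,B\sqrt{t_0}\ge2\kappa_dK_a-Cd.$$
We insert this into $\operatorname{Var}(S^*-\kappa_dM_{at_0})\ge0$, use $\kappa_dd\le4$, and let $a\to0$:
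$$\operatorname{Var}S^*\ge2\kappa_d^2K-C.\tag{14}$$

By Eq. (7) and the convexity of relative entropy,
$$\Sigma-K\le\Big\langle\mathrm{KL}\big(\mathcal N(e^{-t_0}X_0,\sigma_{t_0}^2\mathbf I_d)\,\|\,\gamma\big)\Big\rangle\le\tfrac12\langle|X_0|^2\rangle+d\ln B.$$
This proves Eq. (3), and with it $F_d\ge2\kappa_d^2$.

### D. The two-thirds bound

The argument has two steps. A small variance forces $|X_0|^2$ to be concentrated. The radius of $X_t$ then reveals the time accurately, which makes $I(t)$ large.

Let $\Lambda=(\Sigma/d^2)^{1/3}$, so that $\Sigma/\Lambda=d^2\Lambda^2$. The assumption in Eq. (1) reads $\Lambda^2\ge C_1^{2/3}d$. We take $C_1$ large; the constants below do not depend on it. We must show $\operatorname{Var}S^*\ge c\Lambda^2$, and may therefore assume $\operatorname{Var}S^*\le\Lambda^2$. Equations (10) and (14) then give
$$\|Q-\Sigma\|_2\le C\sqrt\Sigma,\qquad K\le C\,\Sigma/\Lambda.$$

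Write $-v_t(X_t)=e^{-t}X_0+E_t$, where $E_t=\sigma_tZ_t+\nabla\ell_t(X_t)$ obeys $\|E_t\|_4\le4\sqrt d/\sigma_t$. Integrating over $t\in[1,2]$ gives
$$|X_0|^2\le C\Big(Q+\int_1^2|E_t|^2\,\mathrm dt\Big),$$
so $B^2\le C\Sigma$.

Now split $Q$ at the times $t_0$ and $T=\ln\Sigma$. The first part has mean $K$, and the last has mean at most 1 by Eq. (7). The middle part differs from $|X_0|^2/2$, in $L^1$, by at most
$$B^2(t_0+e^{-2T})+C\int_{t_0}^T\Big(\frac{B\sqrt d\,e^{-t}}{\sigma_t}+\frac d{\sigma_t^2}\Big)\mathrm dt\le C\big(\sqrt{d\Sigma}+d\ln\Sigma\big).$$
Both $\sqrt{d\Sigma}=(d\Lambda)^{3/2}$ and $d\ln\Sigma$ are at most $Cd^2\Lambda^2$. Hence
$$\big\langle\,\big||X_0|^2-2\Sigma\big|\,\big\rangle\le C\,\Sigma/\Lambda.\tag{15}$$

Next define $t_1>0$ by $2\Sigma e^{-2t_1}=\Lambda^2$. Fix $t\in[t_1,t_1+1]$ and put $r=\sqrt{2\Sigma}\,e^{-t}\in[\Lambda/e,\Lambda]$. For large $C_1$ we have $r^2\ge4d$. The function $Y(x)=(|x|^2-r^2-\sigma_t^2d)/r$ satisfies
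$$rY(X_t)=e^{-2t}(|X_0|^2-2\Sigma)+2e^{-t}\sigma_tX_0\cdot Z_t+\sigma_t^2(|Z_t|^2-d).$$
The three terms have $L^1$ norms at most $Cr^2/\Lambda$, $Cr$ and $\sqrt{2d}$. Thus $\langle|Y|\rangle\le A$ for an absolute constant $A$, and $|Y|\le2A$ with probability at least $1/2$.

Fix a smooth nondecreasing $\Phi$ with $\Phi'=1$ on $[-2A,2A]$ and $\Phi'=0$ outside $[-3A,3A]$. Then
$$\mathcal L\,\Phi(Y)=\frac{4|x|^2}{r^2}\Phi''(Y)-\frac{2(|x|^2-d)}r\Phi'(Y).$$
For large $C_1$ we have $r\ge12A$. On $\{|Y|\le3A\}$ this gives $|x|^2-d\ge r^2/2$ and $|x|^2\le2r^2$. Therefore
$$\langle\eta_t\Phi(Y)\rangle=\langle\mathcal L\,\Phi(Y)\rangle\le C-r/2.$$
Since $\Phi$ is bounded and $r$ is large, $I(t)\ge c\Lambda^2$ throughout $[t_1,t_1+1]$.

Equation (7) gives $\int_{t_1}^\infty\pi\,\mathrm dt\le\Lambda^2/2$. Equation (13) on this window and the Cauchy–Schwarz inequality now yield $\operatorname{Var}S^*\ge c\Lambda^2$. The argument applies to every data distribution with mean at least $C_1d^{7/2}$, so Eq. (1) follows.

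### E. Equalizing the entropy production of data points

We turn to the examples. Call data *regular* if $\ln h_0$ is smooth and each of its derivatives of positive order is bounded. Then $|v_t|\le e^{-t}\sup|\nabla\ln h_0|$, and $\ln h_t$, $\eta_t$ and $\nabla\eta_t$ are $O(e^{-t}(1+|x|))$. We split the variance as
$$\operatorname{Var}S^*=\operatorname{Var}U+D,\qquad U=\langle S^*\mid X_0\rangle\ge0,\qquad D=\langle\operatorname{Var}(S^*\mid X_0)\rangle.$$

Since $(\partial_t+\mathcal L)\ln h_t=2\eta_t-|v_t|^2$, Itô's formula gives $S^*=\ln h_0(X_0)+2\int_0^\infty\eta_t\,\mathrm dt$. Applying Eq. (11) to each $\eta_s$ and exchanging the integrals, we get
$$S^*-U=2\sqrt2\int_0^\infty G_t\cdot\mathrm dW_t,\qquad D=8\int_0^\infty\langle|G_t|^2\rangle\,\mathrm dt,\qquad G_t=\int_t^\infty\nabla P_{s-t}\eta_s\,\mathrm ds.\tag{16}$$

We shall remove $\operatorname{Var}U$ by multiplying the density by rapidly oscillating factors wherever $U$ is too small. The device is a Riesz product [16] with a stopping rule.

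A *cell* is a smooth positive periodic function $f$ with average one. Let $f_t=e^{t\Delta}f$ and $Y_t=Y_0+\sqrt2W_t$, where $Y_0$ has density proportional to $f$ on the period torus. Define $S_f$ by Eq. (10), with velocity $-\nabla\ln f_t$ along $Y_t$, and set
$$U_f=\langle S_f\mid Y_0\rangle,\qquad\Sigma_f=\langle S_f\rangle,\qquad D_f=\langle\operatorname{Var}(S_f\mid Y_0)\rangle,\qquad b_f=\sup U_f<\infty.$$
The mean $\Sigma_f$ is the spatial average of $f\ln f$. Equations (12) and (16) hold for cells by the same proofs, with $P_t=e^{t\Delta}$ and $\eta_t=\partial_t\ln f_t$. For cells we may take $a=0$ and $b=\infty$ in Eq. (12). A cell in fewer than $d$ variables is also a cell on $\mathbb R^d$.

Call a pair $(U,D)$ *attainable* if it is a limit of pairs belonging to regular data, with the law of $U$ converging in the quadratic Wasserstein distance. Limits of attainable pairs are attainable. An attainable pair provides regular data whose mean and variance are arbitrarily close to $\langle U\rangle$ and $\operatorname{Var}U+D$.

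Appendix A proves the following insertion rule. *For regular data with pair $(U,D)$, any cell $f$ and any Borel set $\Omega$, the pair*
$$\big(U+\mathbf 1_\Omega(X_0)\,U_f,\ \ D+\mathbb P(X_0\in\Omega)\,D_f\big)\tag{17}$$
*is attainable, where $U_f$ is independent of $X_0$. The approximating data can be chosen with fourth moments converging to the original one.*

We iterate this rule. Let $(U,D)$ be attainable with $U\le N$, and let $f$ be nonconstant. Take independent copies $U_f^{(n)}$ of $U_f$. Choose a threshold $\lambda>N-b_f$ that is not an atom of any sum $U+U_f^{(1)}+\dots+U_f^{(n)}$, $n\ge0$. This excludes only countably many values. Starting from $(U_0,D_0)=(U,D)$, put
$$U_{n+1}=U_n+\mathbf 1_{\{U_n<\lambda\}}U_f^{(n+1)},\qquad D_{n+1}=D_n+\mathbb P(U_n<\lambda)\,D_f.$$
Each pair is attainable. Indeed, we apply Eq. (17) to data approximating $(U_n,D_n)$, with $\Omega$ the set where their conditional mean is below $\lambda$. We can pass to the limit because $\mathbb P(U_n=\lambda)=0$.

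The sequence $U_n$ is nondecreasing and never exceeds $\lambda+b_f$. Its mean increases by $\mathbb P(U_n<\lambda)\Sigma_f$ at each step, so $\mathbb P(U_n<\lambda)\to0$. Let $n\to\infty$, and then let $\lambda\downarrow N-b_f$ along a sequence for which the laws converge. We obtain an attainable pair with
$$N-b_f\le U'\le N,\qquad D'=D+\frac{D_f}{\Sigma_f}\big(\langle U'\rangle-\langle U\rangle\big).\tag{18}$$
The limiting fourth moment is unchanged.

### F. Data attaining the bounds

Start with $p_0=\gamma$, for which $U=D=0$ and $\langle|X_0|^4\rangle=d(d+2)<4d^2$. Letting $N\to\infty$ in Eq. (18) shows that
$$F_d\le D_f/\Sigma_f\quad\text{for every nonconstant cell on }\mathbb R^d.\tag{19}$$

Consider $f=1+\epsilon\psi$, where $\psi$ is a nonzero trigonometric polynomial with zero average. Then $Q=O(\epsilon^2)$ uniformly over paths, and $\Sigma_f$ has order $\epsilon^2$. Equation (12) gives
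$$D_f=2\Sigma_f+2\langle QM\rangle+O(\epsilon^4)=2\Sigma_f+4\epsilon^3\int_0^\infty t\;\overline{|\nabla\psi_t|^2\Delta\psi_t}\;\mathrm dt+O(\epsilon^4),$$
where $\psi_t=e^{t\Delta}\psi$ and the bar denotes the spatial average. Letting $\epsilon\to0$ gives $F_1\le2$, and hence $F_1=2$.

In two dimensions, resonant Fourier modes make the cubic term nonzero. Such modes were used for a different heat-flow inequality in Ref. [17]. For $\psi=\cos x_1+\cos x_2+\cos x_1\cos x_2$, the spatial average equals $-e^{-4t}$. Thus $D_f=2\Sigma_f-\epsilon^3/4+O(\epsilon^4)$, and $F_d<2$ for all $d\ge2$.

In high dimension we need a cell far from equilibrium. Appendix B constructs, for every $d$, a nonconstant cell with
$$D_f\le C\,\Sigma_f/d^2,\qquad b_f\le Cd.\tag{20}$$
Together with Eq. (19), this completes the proof of Eq. (4).

To prove Eq. (2), take any attainable pair with $U\le N$. Apply Eq. (18) repeatedly with the same $N$, using the cells of Eq. (20) in dimensions $2^j$, for $j=\lfloor\log_2d\rfloor,\dots,0$. The first application adds at most $C(N-\langle U\rangle)/d^2$ to $D$. Each later one starts within $C2^{j+1}$ of $N$, so it adds at most $C2^{-j}$. At the end the conditional mean lies within an absolute constant of $N$. Hence, for an absolute constant $C_2$, there are regular data with
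$$\langle S^*\rangle\ge N-C_2,\qquad\operatorname{Var}S^*\le D+C\,\frac{N-\langle U\rangle}{d^2}+C.\tag{21}$$

If the target mean satisfies $\Sigma\le d^2$, we start from $\gamma$ and take $N=\Sigma+C_2$. The variance is then bounded by an absolute constant.

If $\Sigma>d^2$, we start from a Gaussian mixture whose centers are spread over a length of order $w$, at distance $R$ from the origin. For $1\le w\le R$, Appendix C gives such regular data with
$$R^2/2\le U\le(R+w)^2/2,\qquad D\le CR^2/w^2.\tag{22}$$
Take $R=\sqrt{2\Sigma}$ and $N=(R+w)^2/2+C_2$. Equation (21) yields data with mean at least Σ and
$$\operatorname{Var}S^*\le C\Big(\frac{R^2}{w^2}+\frac{Rw}{d^2}+1\Big).$$
The choice $w=(Rd^2)^{1/3}$ lies in $[1,R]$ and makes each of the first two terms equal to $(2\Sigma/d^2)^{2/3}$. This proves Eq. (2).

## IV. Conclusion

In the exact-score OU model, noising and generation dissipate equally on average, but their least possible fluctuations differ. The forward variance can vanish, whereas the least reverse variance has order $(\Sigma/d^2)^{2/3}$ for $\Sigma\ge C_1d^{7/2}$. The exponent balances two costs. Spreading the data over a range of radii lowers the variance at a given data point. It also makes different data points dissipate unequally, and correcting this by fine structure costs a variance of order $d^{-2}$ per unit of added entropy production.

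We have not determined the order of $V_d(\Sigma)$ for $d^2\ll\Sigma\ll d^{7/2}$, nor the value of $F_d$ for $d\ge2$. The examples use widely separated length scales, so stronger bounds may hold for narrower classes such as the two-class mixtures of Ref. [4]. Learned scores are not covered by our analysis.

## Appendix A: Inserting a cell at a fine scale

We prove Eq. (17) by a two-scale argument of the kind used in periodic homogenization [18]. Write $h=h_0$, and let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$. In this appendix constants may depend on $d$, $h$, $f$ and $\chi$.

For $\alpha\in[0,1]$, the function $f^\alpha=1+\alpha(f-1)$ is a cell. Define
$$h^\epsilon(x)=h(x)f^{\chi(x)}(x/\epsilon)=h(x)+g^\epsilon(x),\qquad g^\epsilon(x)=h(x)\chi(x)\,[f(x/\epsilon)-1].$$
After normalization, $h^\epsilon\gamma$ is regular. Normalization does not affect the velocity. By the Riemann–Lebesgue lemma, the normalizing constant tends to one and the fourth moment converges to that of $h\gamma$. Also $ch\le h^\epsilon\le Ch$.

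*Size of the added velocity.* Since $\ln h$ is Lipschitz, both $P_th(x)$ and $\langle(1+|Z|^2)h(e^{-t}x+\sigma_tZ)\rangle$ are comparable to $h(e^{-t}x)$. Each derivative of $h\chi$ is bounded by a multiple of $h$.

Write $f-1=\Delta\psi$ with $\psi$ periodic, and integrate by parts twice in the Gaussian integral defining $P_tg^\epsilon$. This gains a factor $C\epsilon^2/\sigma_t^2$. The same argument applies to $\nabla P_tg^\epsilon=e^{-t}P_t\nabla g^\epsilon$, because $\nabla f$ also has zero average. Thus
$$|P_tg^\epsilon|+\epsilon e^t|\nabla P_tg^\epsilon|\le C\min(1,\epsilon^2/\sigma_t^2)\,P_th.$$
The added velocity $q_t^\epsilon=v_t^\epsilon-v_t=-\nabla\ln(1+P_tg^\epsilon/P_th)$ therefore obeys
$$\sup_x|q_t^\epsilon|\le Ce^{-t}\epsilon^{-1}\min(1,\epsilon^2/\sigma_t^2).$$
Consequently $\int_0^\infty\sup|q^\epsilon_t|\,\mathrm dt\to0$, and $\int_{T\epsilon^2}^\infty\sup|q_t^\epsilon|^2\,\mathrm dt\le C/(1+T)$ for every $T\ge0$.

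Evaluate Eq. (10) for $h^\epsilon$ and $h$ on the same OU path, started at a fixed $x$. For $T\ge1$, these estimates give
$$S^*[h^\epsilon]=S^*[h]+\int_0^{T\epsilon^2}\big(|q_t^\epsilon|^2\,\mathrm dt+\sqrt2\,q_t^\epsilon\cdot\mathrm dW_t\big)+\mathcal R,\qquad\|\mathcal R\|_2\le\frac C{\sqrt T}+o(1).\tag{A1}$$
All terms are bounded in $L^2$, uniformly in $x$ and small $\epsilon$.

*The short initial interval.* Put $t=\epsilon^2\tau$. On bounded intervals of $\tau$,
$$X_t=x+\epsilon\big(\sqrt2\,\widetilde W_\tau+o(1)\big),\qquad\widetilde W_\tau=W_{\epsilon^2\tau}/\epsilon.$$
In the Gaussian integrals for $P_tg^\epsilon$ and its gradient, we have $\sigma_t/\epsilon\to\sqrt{2\tau}$, and $h$ and $\chi$ can be frozen at $x$. Hence
$$\epsilon\,q^\epsilon_{\epsilon^2\tau}(x+\epsilon z)+(\nabla\ln f^{\chi(x)}_\tau)(x/\epsilon+z)\to0,$$
locally uniformly in $(\tau,z)$, and both terms are bounded. Up to $o(1)$ in $L^2$, the integral in Eq. (A1) is thus the entropy production of the cell $f^{\chi(x)}$, started at $x/\epsilon$ and stopped at time $T$.

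By Eq. (16), $S^*[h]$ minus its conditional mean is a stochastic integral. Its part on $[0,T\epsilon^2]$ tends to zero in $L^2$. The remaining part is orthogonal to the integral in Eq. (A1).

Now let $\epsilon\to0$ and then $T\to\infty$. The conditional mean and variance of $S^*[h^\epsilon]$ equal those of $S^*[h]$ plus those of the cell $f^{\chi(x)}$ started at $x/\epsilon$. The errors are uniformly bounded and tend to zero for each $x$. Since $h^\epsilon\le Ch$, they vanish on averaging.

*Averaging.* Under the normalized law $h^\epsilon\gamma$, the pair consisting of $x$ and $x/\epsilon$ modulo the period converges in law to $(X_0,Y_0)$. Here $X_0\sim h\gamma$, and $Y_0$ has conditional density proportional to $f^{\chi(X_0)}$. The conditional means and variances are bounded and continuous in the starting point and in $\alpha$, so their joint laws converge as well. Finally let $\chi\to\mathbf 1_\Omega$ almost everywhere. The constant cell $f^0$ contributes nothing, and dominated convergence gives Eq. (17).

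## Appendix B: A cell with variance-to-mean ratio of order $d^{-2}$

It suffices to prove Eq. (20) for $d\ge d_0$, where $d_0\ge30$ is a large absolute constant. Any fixed nonconstant one-dimensional cell covers the smaller dimensions. The idea is to superpose heat kernels of different ages. The resulting density carries a large current but changes slowly in time.

Fix a probability density $\rho=\zeta^8$, where $\zeta$ is smooth, positive on $(1/8,1/2)$ and zero elsewhere. Then
$$|\rho^{(j)}|\le C\rho^{1-j/8},\qquad j=1,2,3.\tag{B1}$$

### 1. One peak on a uniform background

Put $s=|x|^2/(2d)$ and $H=s^{1-d/2}$. Let $\Gamma_\tau$ be the kernel of $e^{\tau\Delta}$, and choose $a_d$ so that $a_d\int_0^\infty\Gamma_\tau\,\mathrm d\tau=H$. On $\mathbb R^d$, consider the heat solution
$$f_t=1+\varphi_t,\qquad\varphi_t=a_d\int\rho(z)\,\Gamma_{t+z}\,\mathrm dz=H(s)\,m(s,t).$$
A change of variables gives
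$$m(s,t)=\langle\rho(s\vartheta-t)\rangle,$$
where $d/\vartheta$ is chi-squared with $d-2$ degrees of freedom. We have $\langle\vartheta^{12}\rangle\le C$, and $\vartheta\to1$ in probability as $d\to\infty$.

Equation (B1) and Hölder's inequality give
$$|\partial_sm|+|\partial_tm|\le Cm^{7/8},\qquad|\partial_s\partial_tm|\le Cm^{3/4}.\tag{B2}$$
Markov's inequality gives $0<m\le C\min(1,(s/t)^{12})$, and hence
$$\int_0^\infty t\,m^{1/4}\,\mathrm dt\le Cs^2.\tag{B3}$$
For radial integrands, $\mathrm dx=\mathcal M\,\mathrm ds/H$, where $\mathcal M=(d/2)\operatorname{Vol}\{s\le1\}$.

*Mean.* For $s\in[1/4,1/3]$ and large $d$, we have $m(s,0)\ge c$ and $\ln\varphi_0-1\ge cd$. The function $f\ln f-\varphi$ is nonnegative and is at least $\varphi(\ln\varphi-1)$. Thus
$$\mathcal S:=\int(f_0\ln f_0-\varphi_0)\,\mathrm dx\ge c\,d\,\mathcal M.\tag{B4}$$

*Velocity.* Every kernel in $\varphi_t$ has age at least $t+1/8$, so $|\nabla\varphi_t|\le|x|\varphi_t/[2(t+1/8)]$. Since $\varphi/f\le C\min(1,H)$,
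$$\sup_x|\nabla\ln f_t|^2\le\frac{Cd}{(1+t)^2}.\tag{B5}$$

*Variance.* We differentiate $\eta=(\partial_tm/m)\,\varphi/f$, using $|\nabla s|^2=2s/d$ and Eq. (B2). This gives $|\nabla\eta|\le C(T_1+T_2)$, with
$$T_1=\sqrt{\frac sd}\;m^{-1/4}\frac\varphi f,\qquad T_2=\sqrt{\frac ds}\;m^{-1/8}\frac\varphi{f^2}.$$
Introduce the weights
$$\beta_1=\min(1,H)^{1/2},\qquad\beta_2=\frac ds\min(H,H^{-1})^{1/4}.$$
Direct integration gives $\int_0^\infty(1+s^3)\beta_i\,\mathrm ds\le C$ for $d\ge30$. From $\varphi/f\le\min(1,\varphi)$ and $\varphi^2/f^3\le\min(\varphi^{1/2},\varphi^{3/2})$, we obtain
$$\frac{fT_i^2}H\le C\,\frac sd\,m^{1/4}\beta_i^2,\qquad i=1,2.\tag{B6}$$

By Newton's theorem, the potential of a nonnegative radial function is largest at the origin. Therefore
$$\sup_x\int_0^\infty e^{\tau\Delta}\beta_i\,\mathrm d\tau=\frac d{d-2}\int_0^\infty\beta_i\,\mathrm ds\le C.$$
The Cauchy–Schwarz inequality, applied to the function $G_t$ of Eq. (16), now gives
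$$|G_t|^2\le C\sum_i\int_t^\infty e^{(\tau-t)\Delta}\big[T_i(\tau)^2/\beta_i\big]\,\mathrm d\tau.$$
We integrate against $f_t\,\mathrm dx\,\mathrm dt$ and use $e^{(\tau-t)\Delta}f_t=f_\tau$. By Eqs. (B6) and (B3),
$$\mathcal D:=8\iint f_t|G_t|^2\,\mathrm dx\,\mathrm dt\le C\sum_i\iint\tau\,\frac{f_\tau T_i^2}{\beta_i}\,\mathrm dx\,\mathrm d\tau\le\frac{C\mathcal M}d\sum_i\int_0^\infty s^3\beta_i\,\mathrm ds\le\frac{C\mathcal M}d.\tag{B7}$$
Thus $\mathcal D/\mathcal S\le C/d^2$.

### 2. Periodization

Keep $d$ fixed. Let $\varphi^L_t=\sum_{k\in\mathbb Z^d}\varphi_t(\cdot+Lk)$, and take the cell
$$f^L=\frac{1+\varphi_0^L}{1+L^{-d}\int\varphi_0}.$$
The Fourier transform of $\varphi_t$ is bounded by $a_de^{-(t+1/8)|k|^2}$. Derivatives have no zero Fourier mode. Summing over the other modes gives, for $j=1,2,3$ and uniformly in $L\ge1$,
$$\|\nabla^j\varphi_t^L\|_{L^2(\mathrm dx)}+\|\nabla^j\varphi_t^L\|_\infty\le C_d(1+t)^{-d/4},$$
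where the integral is over one period. The same bound holds on $\mathbb R^d$. It also holds for $\|\nabla\eta^L_t\|_{L^2(\mathrm dx)}$, because
$$\nabla\eta^L=\frac{\nabla\Delta\varphi^L}{1+\varphi^L}-\frac{\Delta\varphi^L\,\nabla\varphi^L}{(1+\varphi^L)^2}.$$

The densities $f^L_t$ are uniformly bounded, and heat flow contracts $L^2$. Cutting both time integrals in Eq. (16) at $T$ therefore changes $L^dD_{f^L}$ and $\mathcal D$ by amounts that vanish as $T\to\infty$, uniformly in $L$. The same is true of $\int_0^\infty\sup|\nabla\ln f^L_t|^2\,\mathrm dt$.

For $t\le T$, the function $\varphi_t$ and its derivatives have uniform Gaussian tails. Hence $\nabla\eta^L_t$ differs from the periodization of $\nabla\eta_t$ by $o(1)$ in $L^2(\mathrm dx)$, and the overlaps between different copies vanish as $L\to\infty$. Since periodization commutes with heat flow, we conclude that
$$L^d\Sigma_{f^L}\to\mathcal S,\qquad L^dD_{f^L}\to\mathcal D,\qquad\limsup_{L\to\infty}b_{f^L}\le\int_0^\infty\sup_x|\nabla\ln f_t|^2\,\mathrm dt.$$
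Equations (B4), (B5) and (B7) give Eq. (20) for large $L$.

## Appendix C: A broad Gaussian mixture

We prove Eq. (22). Take all coordinates but the first to be independent standard Gaussians. They contribute no velocity, so the calculation is one-dimensional.

Let $X_0=R+w\alpha+Z$, where $\alpha$ has the density $\rho$ of Appendix B and $Z$ is an independent standard Gaussian. The law of $X_t$ is that of $e^{-t}(R+w\alpha)+Z$. In this representation, the derivatives of $\ln h_t$ are the posterior cumulants of the bounded center $e^{-t}(R+w\alpha)$. The data are therefore regular, and
$$Re^{-t}\le-v_t\le(R+w)e^{-t}.$$
Thus $R^2/2\le Q\le(R+w)^2/2$ on every path, which gives the bounds on $U$.

The ratio $p_t^{(j)}/p_t$ is a posterior average of $(we^{-t})^{-j}\rho^{(j)}(\alpha)/\rho(\alpha)$. It is also a posterior average of a Hermite polynomial in $Z$. With $\omega_t=\max(1,we^{-t})$, Eq. (B1) gives
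$$\|p_t^{(j)}/p_t\|_{8/j}\le C\omega_t^{-j},\qquad j=1,2,3.$$
We have $\eta'=\ell'+x\ell''+(p''/p)'$ and $\|X_t\|_4\le C(Re^{-t}+1)$. Setting $t_*=\ln w$ and using $w\le R$, we find by Hölder's inequality
$$\|\eta_t'\|_2\le C\Big(\frac{Re^{-t}}{\omega_t^2}+\frac1{\omega_t}\Big)\le C\,\frac Rw\min(1,e^{t-t_*}).$$
For $t\le t_*$, it follows that
$$\|G_t\|_2\le\int_t^\infty e^{t-s}\|\eta_s'\|_2\,\mathrm ds\le C\,\frac Rw\,(1+t_*-t)\,e^{t-t_*}.$$
These times contribute at most $CR^2/w^2$ to $D$ in Eq. (16).

The contribution of $t>t_*$ is the quantity $D$ for the data $p_{t_*}$, and is at most the total variance for those data. Their centers lie in $[R/w,R/w+1]$. Hence their $Q$ ranges over an interval of length at most $2R/w$ and has mean at most $2R^2/w^2$. By Eq. (10), their total variance is at most $2\operatorname{Var}Q+4\langle Q\rangle\le CR^2/w^2$. This completes the proof of Eq. (22).
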